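# Near threshold, optimal orientation maps weakly coupled to one irregular map converge to Gaussian random waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation preference (OP) maps of distantly related mammals are aperiodic and contain close to $\pi$ pinwheels per hypercolumn. Reichl and coworkers asked whether this design can result from local coupling to a second map, such as ocular dominance (OD). Their partner maps were periodic, and their optima were stripes and crystals. Here we determine the ground states of the same OP energy, a Swift–Hohenberg functional with product-type coupling $\alpha W|z|^2$, when the partner is irregular.

The weight $W$, for instance the squared OD field, is a frozen, bounded, stationary random field. It has a finite range of dependence and a radial, nonnegative, nonzero covariance. It need not be Gaussian or share the OP wavelength. We let $\alpha\to0$ on domains of side much larger than $\alpha^{-2/3}$. We prove that irregularity lowers the threshold for orientation selectivity by an explicit amount of order $\alpha^{4/3}$. Throughout the window between the lowered and the original threshold, we calculate the ground state energy to leading order. In this window every ground state, and every map of nearly minimal energy, has in the limit the local statistics of the isotropic Gaussian random wave. For ground states the pinwheel pattern converges in distribution to that of the random wave, whose density is exactly $\pi$. The minimization is over all maps, with no planform ansatz. The limiting layout does not depend on the partner map, while the correlation between the two maps scales as $\alpha^{1/3}$.

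## Author Summary

Why do orientation maps of different species obey the same statistical laws? Optimization models with local interactions have typically predicted maps that are too regular. We study one such model and change one assumption: the map to which orientation is coupled is fixed and irregular. For weak coupling near the onset of selectivity, we prove that the best orientation maps approach a single statistical ensemble, the same for a broad class of partner maps. This ensemble has $\pi$ pinwheels per hypercolumn.

## Introduction

In the visual cortex of primates and carnivores, preferred orientation varies smoothly except at point singularities called pinwheels. In ferrets, tree shrews and galagos the pinwheel statistics agree closely, and the density per squared column spacing is within about 2% of $\pi$ [1]. The established explanation of this common design uses long-range interactions within the OP map [2,3]. As their range grows, the selected patterns acquire more Fourier modes and come to resemble Berry's random wave [4], whose pinwheel density is $\pi$ [5,6].

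Reichl and coworkers [7] examined the alternative that the design comes from local interactions between maps. They also asked how true ground states can be calculated rigorously, and what a map reveals about the energy it optimizes. Their amplitude equations gave stripes and pinwheel crystals. Simulations with detuned wavelengths and additional maps did not change this conclusion [8], and a study of the elastic net model pointed the same way [9].

The partner maps in [7,8] are periodic when optimized alone. Measured OD maps are irregular. One expects an irregular partner to disorder the OP map, but also to imprint its own statistics, which would leave species invariance unexplained. We show that, for product-type coupling to a frozen partner, this imprint vanishes in a weak coupling limit near threshold. The partner may have any bounded, finite-range law with radial, nonnegative, nonzero covariance.

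We first define the model and state three theorems. We then derive an identity for products of single-wavelength fields and use it to compare the energy with a linearly forced one. This gives a lower bound and identifies the maps that attain it. A trial map gives the matching upper bound. Three probabilistic lemmas are proved in Methods.

## Results

### 1.1 Modeling optimization against an irregular map

The OP map is a complex field $z\in H^2$ on the torus $[0,L)^2$, and its zeros are the pinwheels. We choose units in which the column spacing is $\Lambda=2\pi$. Spatial averages are written $\langle\cdot\rangle$, and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. The energy per area is

$$E[z]=\Big\langle |(1+\Delta)z|^2-r|z|^2+\tfrac12|z|^4+\alpha W|z|^2\Big\rangle,\qquad\alpha>0.\tag{1}$$

For $W=o^2$, with $o$ the OD field, this is the low order product-type model of [7] without backreaction on $o$. The choices $W=|\nabla o|^2$ and $W=o^4$ give two other couplings classified there.

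We assume throughout that $W$ is a measurable stationary random field on $\mathbb R^2$ such that:

- **(W1)** $|W|$ is bounded by a constant.
- **(W2)** For some $\ell$, the restrictions of $W$ to any two sets at distance at least $\ell$ are independent.
- **(W3)** The covariance $c_W(h)$ is radial and nonnegative, and $c_W(0)>0$.

Two examples with $W=o^2$ illustrate these conditions.

*Labyrinths.* Let $o$ be the hyperbolic tangent of a centered Gaussian field with continuous, radial, compactly supported covariance $c\neq0$. The function $c$ may oscillate at any wavelength. Since $W$ is an even function of the Gaussian field, the Hermite expansion gives $c_W=\sum_{j\ge1}w_jc^{2j}$ with $w_j\ge0$.

*Patches.* Let $o=\min(1,\sum_iv(x-x_i))$, with Poisson points $x_i$ and a radial, compactly supported bump $v\ge0$. Then $c_W\ge0$ by the Harris–FKG inequality [10].

### 1.2 Ground states in the weak coupling limit

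With $J_n$ the Bessel functions, define

$$s=\int c_W(h)J_0(|h|)^2\,dh,\qquad \kappa=\tfrac12(\alpha^2s)^{1/3},\qquad r_c=\alpha\,\mathbb EW-3\kappa^2,\qquad \eta=\frac{r-r_c}{\kappa^2}.$$

All limits are taken along an arbitrary sequence with

$$\alpha\to0,\qquad \kappa L\to\infty,\qquad \eta\text{ and the law of }W\text{ fixed}.\tag{2}$$

There is no upper bound on $L$. "With high probability" (w.h.p.) means with probability tending to one. A uniform weight would give the threshold $r=\alpha\mathbb EW$, which corresponds to $\eta=3$.

The *random wave* $\mathcal Z$ is the centered complex Gaussian field with $\mathbb E\mathcal Z(x)\overline{\mathcal Z(x')}=J_0(|x-x'|)$ and $\mathbb E\mathcal Z(x)\mathcal Z(x')=0$. Spaces of continuous fields carry the topology of locally uniform convergence.

**Theorem 1 (threshold and energy).** *Assume (W1)–(W3) and (2). If $0<\eta\le3$, then $\kappa^{-4}\min E\to-\eta^2/4$ in probability. If $\eta\le0$, then $\kappa^{-4}\min E\to0$, and ground states satisfy $\kappa^{-4}\langle|z|^4\rangle\to0$, in probability.*

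**Theorem 2 (layout).** *Assume (W1)–(W3), (2) and $0<\eta\le3$. Let $\Psi$ be a bounded continuous real function on $C(\mathbb R^2,\mathbb C)$, and let $\theta>0$. There is $\delta>0$ such that, w.h.p., every $z$ with $E[z]\le\min E+\delta\kappa^4$ satisfies*

$$\Big|\big\langle\Psi\big(z(x+\cdot)/\kappa\big)\big\rangle_x-\mathbb E\,\Psi\big(\sqrt{\eta/2}\,\mathcal Z\big)\Big|<\theta .$$

The average here is over positions in one map, for one realization of $W$.

**Theorem 3 (pinwheels and inter-map correlation).** *Under the assumptions of Theorem 2, the following limits hold in probability, uniformly over ground states $z$.*

*(a) Seen from a uniformly chosen point, the pattern of pinwheels with their charges converges in distribution to that of $\mathcal Z$. In particular, let $\Omega$ be a disc or square and $n(x)$ the number of zeros in $x+\Omega$. Then*

$$\lim_{m\to\infty}\ \lim_{\alpha\to0}\ \frac{\Lambda^2}{|\Omega|}\big\langle\min(n(x),m)\big\rangle_x=\pi .$$

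*(b) Orientation selectivity is anticorrelated with $W$:*

$$\alpha^{-1/3}\,\frac{\langle(W-\mathbb EW)|z|^2\rangle}{\langle|z|^2\rangle}\to-s^{2/3}.$$

The cap $m$ is needed because we do not bound the number of zeros in a vanishing fraction of exceptional windows.

### 1.3 Rescaling and reduction to a Gaussian weight

Write $z=\kappa\varphi$ and identify $\mathbb C$ with $\mathbb R^2$. For $k\in(2\pi/L)\mathbb Z^2$ put

$$t_k=\frac{|k|^2-1}{\kappa},\qquad G(k)=\frac1{1+t_k^2},\qquad \|\varphi\|_H^2=\sum_k\frac{|\hat\varphi(k)|^2}{G(k)},\qquad N=\kappa L^2\to\infty .$$

With $\xi=(8/s)^{1/2}(W-\mathbb EW)$, the energy $\mathcal E(\varphi)=\kappa^{-4}E[\kappa\varphi]$ becomes $\Phi(\varphi)+X(|\varphi|^2)$, where

$$\Phi(\varphi)=\|\varphi\|_H^2-(\eta-2)\|\varphi\|_2^2+\tfrac12\|\varphi\|_4^4,\qquad X(d)=\kappa^{-1/2}\langle\xi d\rangle .$$

Let $C$ be the covariance of $\xi$, and $\hat C\ge0$ its Fourier transform. Put $s_n=\int C(h)J_n(|h|)^2dh$. By Graf's addition formula, $\hat C(k-k')=\sum_ns_ne^{in\vartheta}$ for unit vectors at angle $\vartheta$. This function of $\vartheta$ is continuous and nonnegative, so

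$$s_0=8,\qquad s_*:=\max_{n\ne0}s_n<8.\tag{3}$$

Let $\mathcal B=\{\varphi:\|\varphi\|_H\le M,\ \|\varphi\|_4\le M\}$. The letter $A$ denotes constants depending only on $M$, $\eta$ and the law of $W$. Estimates are asserted sufficiently far along the sequence (2).

**Lattice sums.** For $t\ge1$, at most $ANt$ modes have $|t_k|\le t$. Let $\sigma$ be the uniform probability measure on the unit circle. Since the lattice spacing is $o(\kappa)$, Riemann sums give

$$\frac1N\sum_kf(t_k)F(k)\to\frac1{4\pi}\int f\,dt\int F\,d\sigma\tag{4}$$

for piecewise continuous $f=O(1/(1+t^2))$, uniformly over bounded equicontinuous families of $F$. The prefactor $\frac1{4\pi}\int f$ is $1/4$ for $G$ and $1/8$ for $G^2$.

**Local limits.** Suppose $\mathbb E\|\varphi\|_H^2$ is bounded and $x$ is an independent uniform point. Then $\varphi(x+\cdot)$ is bounded in mean in $H^2_{\rm loc}$, hence tight in $C(\mathbb R^2,\mathbb R^2)$. Every limit is stationary and solves $(1+\Delta)\varphi=0$. We call such random fields *wave fields*.

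**Local covariances.** For vector fields put $(u\otimes v)(x,h)=u(x)v(x+h)^{\mathsf T}$. For matrix kernels put

$$(U,V)_C=\int C(h)\sum_{i,j}\langle U_{ij}(\cdot,h)V_{ij}(\cdot,h)\rangle\,dh .$$

By (W3) this form is positive semidefinite. We write $\|\cdot\|_C$ for its seminorm. Let $K_R$ be the centered Gaussian density of width $R$, and define $\Gamma[\varphi]=K_R*(\varphi\otimes\varphi)$, with convolution in $x$.

**The Gaussian model.** Let $g$ be the centered Gaussian field on the torus with the periodized covariance $C$. Replacing $\xi$ by $g$ defines $X^g$ and $\mathcal E^g$, with

$$\operatorname{Var}X^g(d)=N^{-1}\langle d\,(C*d)\rangle .\tag{5}$$

For nonempty deterministic $\mathcal T\subset\mathcal B$ put $e(\mathcal T)=\mathbb E\inf_{\mathcal T}\mathcal E^g$. By Gaussian concentration [11], $\inf_{\mathcal T}\mathcal E^g-e(\mathcal T)$ is subgaussian with variance parameter $A/N$.

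The next three lemmas are proved in Methods.

**Lemma 1.** *The set $\mathcal B$ has the following partitions.*

*(a) For every $b>0$, a partition into at most $4e^{AN/b^2}$ sets of $L^8$-diameter at most $b$.*

*(b) For $0<\varepsilon\le1$, a partition into at most $\exp(AN\varepsilon^{-7/4})$ sets of $L^4$-diameter at most $\varepsilon$.*

*(c) For each fixed $\varepsilon>0$ and a suitable $R=R(\varepsilon)\ge1/\varepsilon$, a partition into at most $e^{\varepsilon N}$ sets, on each of which*

$$\|\Gamma[\varphi]-\Gamma[\varphi']\|_C+\|K_R*(|\varphi|^2-|\varphi'|^2)\|_2\le\varepsilon .\tag{6}$$

**Lemma 2.** *The following hold for both $\mathcal E$ and $\mathcal E^g$.*

*(a) If $M$ is large enough, then w.h.p. $\{\mathcal E\le1\}\subset\mathcal B$.*

*(b) For $0<\varepsilon\le1$, each $\mathcal T$ has a deterministic subset $\mathcal N$, the same for both energies, with $\log|\mathcal N|\le AN\varepsilon^{-7/4}$ and, w.h.p., $\min_{\mathcal N}\mathcal E\le\inf_{\mathcal T}\mathcal E+A\varepsilon^{1/8}$.*

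We fix $M$ as in (a).

**Lemma 3.** *For any sequence of sets $\mathcal T$, $\ \inf_{\mathcal T}\mathcal E-e(\mathcal T)\to0$ in probability.*

### 1.4 Products of single-wavelength fields

In the plane, a nonzero vector is a sum of two unit vectors in at most one way, up to order. The following lemma expresses this fact for wave fields with arbitrary spectrum.

**Lemma 4.** *Let $u,v$ be jointly stationary wave fields with finite fourth moments, and put*

$$B(x,h)=\tfrac12\big[u(x+h)\cdot v(x-h)+u(x-h)\cdot v(x+h)\big].$$

*The spectrum of $u\cdot v$ lies in $|p|\le2$. On $p\neq0$, the field $B(\cdot,h)$ is obtained from $u\cdot v$ by the Fourier multiplier $\cos(q(p)\cdot h)$, where $q(p)=\sqrt{4-|p|^2}\;p^\perp/|p|$.*

*Proof.* By interior elliptic estimates, all derivatives of $u$ and $v$ have finite fourth moments. Hence $B$ is smooth as an $L^2$-valued function. The Helmholtz equations give

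$$\nabla_x\cdot\nabla_hB=0,\qquad(\Delta_x+\Delta_h+4)B=0 .$$

By the spectral theorem, represent translation by $x$ as multiplication by $e^{ip\cdot x}$ on an $L^2$ space. By Fubini's theorem and Sobolev embedding, the representative $\hat B(h)$ of $B(0,h)$ is smooth in $h$ at almost every point of that space. It is even in $h$ and satisfies

$$p\cdot\nabla_h\hat B=0,\qquad(\Delta_h+4-|p|^2)\hat B=0 .$$

For $0<|p|\le2$ this forces $\hat B(h)=\cos(q\cdot h)\hat B(0)$. For $|p|>2$ the cosine is hyperbolic. Since $\mathbb EB(0,h)^2$ is bounded in $h$, $\hat B$ vanishes there. ∎

The quartic energy can therefore fall below its Gaussian value only through Bragg peaks, that is, atoms of the spectral measure. We write $Q^0$ for the traceless part of a matrix $Q$, and $|Q|$ for its Frobenius norm.

**Lemma 5.** *Let $\varphi$ be an ergodic wave field with finite fourth moment. Put $Q=\mathbb E\varphi\varphi^{\mathsf T}$ and $P=\operatorname{tr}Q$, and let $P_{\rm at}$ be the part of $P$ carried by atoms. Then*

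$$\mathbb E|\varphi|^4\ge2P^2-PP_{\rm at}.$$

*If $P_{\rm at}=0$, then $\mathbb E|\varphi|^4=2P^2+2|Q^0|^2$.*

*Proof.* Let $\Gamma(h)=\mathbb E\varphi(0)\varphi(h)^{\mathsf T}$. Denote the atoms of its spectral measure by $M_k$, and put $m_k=\operatorname{tr}M_k$. Then $M_{-k}=\overline{M_k}$. Each $M_k$ is positive semidefinite of rank one, because eigenvalues of an ergodic action are simple. Let $\nu$ be the spectral measure of $|\varphi|^2-P$, and $\nu_2$ its mass on $|p|=2$.

Lemma 4 with $u=v=\varphi$ gives

$$\mathbb E\,B(0,h+w)B(0,h-w)=\operatorname{tr}\Gamma(2h+2w)\operatorname{tr}\Gamma(2h-2w)+\tfrac12\int[\cos(2q\cdot h)+\cos(2q\cdot w)]\,d\nu .$$

Average over $w$ in a growing ball. On the left, two factors are evaluated at $w\pm h$ and two at $-w\pm h$. The mean ergodic theorem therefore yields

$$\operatorname{tr}\big(\Gamma(2h)^2\big)=\sum_km_k^2\cos(4k\cdot h)+\tfrac12\int\cos(2q\cdot h)\,d\nu+\tfrac12\nu_2 .$$

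Averaging over $h$ gives $\nu_2=\sum_k\operatorname{tr}(M_k\overline{M_k})$. Setting $h=0$ gives the total mass of $\nu$, which is $\mathbb E|\varphi|^4-P^2$.

Label the pairs $\pm k$ by $j$, and put $Q_j=M_k+\overline{M_k}$ and $P_j=\operatorname{tr}Q_j$. Rank one implies $2\operatorname{tr}(M_k\overline{M_k})=|Q_j^0|^2$. We obtain

$$\mathbb E|\varphi|^4=2P^2+2|Q^0|^2-\sum_j\big(P_j^2+|Q_j^0|^2\big).$$

Positivity gives $|Q_j^0|^2\le P_j^2/2$. So each term with $P_j\le2P/3$ is at most $PP_j$. At most one index violates this condition. For that index, positivity of $Q-Q_j$ gives $|Q_j^0|^2\le2|Q^0|^2+(P-P_j)^2$, and $P_j^2+(P-P_j)^2\le PP_j$. Summing proves the inequality. ∎

The next lemma allows us to replace the coupling, which is quadratic in $\varphi$, by a linear forcing.

**Lemma 6.** *Fix $b$, $R$ and $\varepsilon\le1$. Let $y,\varphi,\varphi'\in\mathcal B$ satisfy (6) pairwise. Put $v=\varphi-\varphi'$ and $d=|\varphi|^2-|\varphi'|^2$. If $\|v\|_8\le b$, then, uniformly in these fields,*

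$$\langle d\,(C*d)\rangle\le4(\Gamma[y],v\otimes v)_C+A\varepsilon+o(1).$$

*Proof.* Put $u=\varphi+\varphi'$, so that $d=u\cdot v$. Let $d_w(x)=u(x-w)\cdot v(x)+u(x)\cdot v(x-w)$. We claim that

$$\langle d\,(C*d)\rangle\le\tfrac12\int K_R(w)\langle d_w\,(C*d_w)\rangle\,dw+\hat C(0)\|K_R*d\|_2^2+o(1).\tag{7}$$

The fields $d$ and $d_w$ are bounded in $L^{8/3}$. Hence every term converges along any subsequence on which $(u,v)$ has a local limit. It thus suffices to prove (7) for wave fields, without the error term.

Let $\nu$ be the spectral measure of $d$, so that the left side is $\int\hat C\,d\nu$. The atom at zero is bounded by the second term on the right. On $p\ne0$, Lemma 4 shows that $d_w$ has spectral measure $4\cos^2(q\cdot w/2)\,\nu$. The $K_R$-average of this factor is $2+2\hat K_R(q)\ge2$. This proves (7).

The form $[U,V]=(K_R*U,V)_C$ is symmetric and positive semidefinite, since $\hat K_R\ge0$ and $C\ge0$. Expanding $d_w$ shows that the first term on the right of (7) equals

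$$[u\otimes u,v\otimes v]+[u\otimes v,v\otimes u].$$

Now $u\otimes v+v\otimes u=2(\varphi\otimes\varphi-\varphi'\otimes\varphi')$ and $[U,V]\le\frac14[U+V,U+V]$. By (6), the second bracket is therefore at most $A\varepsilon$. Adding $[v\otimes v,v\otimes v]\ge0$ to the first bracket gives

$$2(\Gamma[\varphi]+\Gamma[\varphi'],v\otimes v)_C\le4(\Gamma[y],v\otimes v)_C+A\varepsilon.\qquad∎$$

### 1.5 Low energy forces the random wave

**Proposition 7.** *Let $0<\eta\le3$, and suppose $\limsup e(\mathcal T)\le-\eta^2/4$. Then along a subsequence $e(\mathcal T)\to-\eta^2/4$. Moreover, there are random $\varphi\in\mathcal T$ such that $\varphi(x+\cdot)$, with $x$ uniform and independent, converges in law to $\sqrt{\eta/2}\,\mathcal Z$.*

*Proof.* **Step 1: comparison with linear forcing.** Fix $\varepsilon\le1$. Take $\mathcal N\subset\mathcal T$ from Lemma 2(b) at scale $\sqrt\varepsilon$, so that $\log|\mathcal N|\le AN\varepsilon^{-7/8}$. Divide $\mathcal N$ into at most $4e^{A\varepsilon N}$ cells, using Lemma 1(c) and Lemma 1(a) with $b=\varepsilon^{-1/2}$. By concentration and a union bound, some cell $\mathcal C$ satisfies

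$$e(\mathcal C)\le e(\mathcal T)+A\varepsilon^{1/16}+o(1).$$

Fix $y\in\mathcal C$. Let $f$ be the centered Gaussian vector field with

$$\mathbb E(f\otimes f)(x,h)=\kappa^{-1}C(h)\Gamma[y](x,h).$$

This is a covariance, being the $K_R$-average over $w$ of the covariances of $\kappa^{-1/2}g(x)y(x-w)$. It satisfies $\operatorname{Var}(2\langle f\cdot v\rangle)=4N^{-1}(\Gamma[y],v\otimes v)_C$.

We use the Sudakov–Fernique inequality [12]: if two Gaussian vectors have equal means and $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\min V_i\le\mathbb E\min U_i$. Take $U_\varphi=\mathcal E^g(\varphi)$ for $\varphi\in\mathcal C$. Take $V_\varphi=\Phi(\varphi)-2\langle f\cdot\varphi\rangle$ plus independent centered Gaussians of variance $(A\varepsilon+o(1))/N$. The hypothesis holds by (5) and Lemma 6. Removing the added variables costs at most $A(\varepsilon\cdot\varepsilon^{-7/8})^{1/2}+o(1)$. Hence

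$$\mathbb E\min_{\mathcal C}\big[\Phi(\varphi)-2\langle f\cdot\varphi\rangle\big]\le e(\mathcal T)+A\varepsilon^{1/16}+o(1).$$

**Step 2: completing the square.** Define $\zeta$ by $\hat\zeta=G\hat f$. Then

$$\|\varphi\|_H^2-2\langle f\cdot\varphi\rangle=\|\varphi-\zeta\|_H^2-\|\zeta\|_H^2 .$$

The Fourier mass of $y$ concentrates on the unit circle, so (3) and (4) give

$$\mathbb E\|\zeta\|_H^2=\tfrac14\int C(h)J_0(|h|)\langle y\cdot y(\cdot+h)\rangle\,dh+o(1)=2\|y\|_2^2+o(1).$$

By (6), $\|\varphi\|_2^2$ differs from $\|y\|_2^2$ by at most $\varepsilon$ on $\mathcal C$. From now on let $\varphi$ be the random minimizer in Step 1. Pass to a diagonal subsequence on which $\varepsilon\to0$, and hence $R\to\infty$. Then

$$\mathbb E\Big[\|\varphi-\zeta\|_2^2-\eta\|\varphi\|_2^2+\tfrac12\|\varphi\|_4^4\Big]\le e(\mathcal T)+o(1).\tag{8}$$

Along a further subsequence, $(\varphi,\zeta)$ has a local limit $(\varphi_\infty,\zeta_\infty)$.

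**Step 3: $\zeta_\infty$ has no Bragg peaks.** For a kernel $D(x,h)=\sum_pe^{ip\cdot x}D_p(h)$ define

$$\tilde D_p(k)=\int C(h)D_p(h)e^{-ik\cdot h}dh,\qquad(\mathcal LD)_p(h)=\frac1N\sum_kG(k)G(k-p)\tilde D_p(k)e^{ik\cdot h}.$$

Applying $G$ to both arguments of the covariance of $f$ gives $\mathbb E\,\zeta\otimes\zeta=\mathcal L\Gamma[y]$. By Cauchy–Schwarz,

$$\|\mathcal LD(\cdot,h)\|_2\le A\|D\|_C\quad\text{for every }h.\tag{9}$$

Let $\zeta_\psi$ be $\zeta$ filtered by a bounded Fourier multiplier $\psi$. The same estimate, with $\psi G$ in place of $G$, bounds the $L^2$ norm of $x\mapsto\mathbb E|\zeta_\psi(x)|^2$ by $AN^{-1}\sum_kG^2|\psi|^2$. Since $\zeta_\psi$ is Gaussian,

$$\mathbb E\|\zeta_\psi\|_4^4\le A\Big(N^{-1}\sum_kG^2|\psi|^2\Big)^2 .$$

In particular $\mathbb E\|\zeta\|_4^4\le A$. For smooth compactly supported $\psi$, the limit satisfies $\mathbb E|\zeta_{\infty,\psi}|^4\le A(\int|\psi|^2d\sigma)^2$.

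Cover the circle by $n$ equal arcs. Choose $\psi_i$ equal to one on the $i$th arc, with $\int|\psi_i|^2d\sigma\le2/n$. In each ergodic component of $(\varphi_\infty,\zeta_\infty)$, the sum of the squared masses of the atoms of $\zeta_\infty$ is at most $\sum_i\mathbb E|\zeta_{\infty,\psi_i}|^4$. The average of this bound over components is at most $A/n$. Letting $n\to\infty$ shows that in almost every component $\zeta_\infty$ has no atoms.

**Step 4: the energy bound.** Work in one ergodic component. Let $P$, $P_{\rm at}$ and $Q$ refer to $\varphi_\infty$, and put $\delta=\mathbb E|\varphi_\infty-\zeta_\infty|^2$. Projection onto the eigenfunctions of the translation group annihilates $\zeta_\infty$, so $\delta\ge P_{\rm at}$. By Lemma 5,

$$\delta-\eta P+\tfrac12\mathbb E|\varphi_\infty|^4+\tfrac14\eta^2\ \ge\ \delta-\tfrac12PP_{\rm at}+(P-\tfrac\eta2)^2 .$$

If $P<2$, the right side is at least $(1-P/2)\delta+(P-\eta/2)^2$. If $P\ge2$, we use $P_{\rm at}\le P$ and $\eta\le3$ to bound it below by

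$$P(1-P/2)+(P-\tfrac32)^2=\tfrac12(P-2)^2+\tfrac14 .$$

So the left side is nonnegative. It vanishes only if $\delta=0$, $P=\eta/2$ and, by the last part of Lemma 5, $Q=\frac\eta4I$.

In (8) the quadratic terms converge, because fourth moments are bounded. The quartic term is lower semicontinuous. The hypothesis on $e(\mathcal T)$ therefore forces equality throughout, and we conclude:

- $e(\mathcal T)\to-\eta^2/4$ and $\mathbb E\|\varphi-\zeta\|_2^2\to0$.
- $Q=\frac\eta4I$ in almost every component.
- $\mathbb E\|\varphi\|_4^4\to\mathbb E|\varphi_\infty|^4$, so $|\varphi|^4$ is uniformly integrable.

**Step 5: isotropy.** Put $\Gamma_0(h)=\frac\eta4J_0(|h|)I$ and $D=\Gamma[y]-\Gamma_0$. We show that $\|D\|_C\to0$.

By (6), $\|\Gamma[y]-\mathbb E\Gamma[\varphi]\|_C\to0$. So $|D|^2$ is uniformly integrable for the measure $L^{-2}dx\,C(h)\,dh$. By Step 4, $\mathbb E\Gamma[\varphi]-\mathbb E\Gamma[\zeta]\to0$ in $L^1$ of this measure. Also $\mathbb E\Gamma[\zeta]=K_R*\mathcal L\Gamma[y]$, and $\mathcal L\Gamma_0\to\Gamma_0$ locally uniformly by (3) and (4). Thus $D-K_R*\mathcal LD$ tends to zero in $L^1$, and by (9) it is bounded in $L^2$. Pairing it with $D$ gives

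$$\|D\|_C^2=\frac1N\sum_{p,k}\hat K_R(p)\,G(k)G(k-p)\,|\tilde D_p(k)|^2+o(1).$$

The symmetry $D(x,h)=D(x+h,-h)^{\mathsf T}$ implies $|\tilde D_p(k)|=|\tilde D_p(p-k)|$. We use this together with $\hat K_R\le1$ and $2G(k)G(k-p)\le G(k)^2+G(p-k)^2$. Parseval's identity and (4) then give

$$\|D\|_C^2\le\frac18\Big\langle\int\Big|\int C(h)D(x,h)e^{-ik\cdot h}dh\Big|^2d\sigma(k)\Big\rangle_x+o(1).$$

Expand $e^{-ik\cdot h}$ in the functions $J_n(|h|)e^{in\arg h}$. These are orthogonal in $L^2(C\,dh)$, with squared norms $s_n$. Bessel's inequality yields

$$\|D\|_C^2\le\frac{s_*}8\|D\|_C^2+\frac18\Big\|\int C(h)J_0(|h|)D(\cdot,h)\,dh\Big\|_2^2+o(1).\tag{10}$$

Up to $o(1)$ in $L^2$, the integral in (10) equals $\mathbb E\,K_R*O$, where

$$O(x)=\int C(h)J_0(|h|)\,\varphi(x)\varphi(x+h)^{\mathsf T}dh-2\eta I .$$

By the mean value property of the Helmholtz equation, the local limit of $O$ is $8\varphi_\infty\varphi_\infty^{\mathsf T}-2\eta I$. This has mean zero in almost every ergodic component. Uniform integrability and the mean ergodic theorem give

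$$\lim_{R_0\to\infty}\ \lim_{\alpha\to0}\ \mathbb E\|K_{R_0}*O\|_2^2=0 .$$

The norm decreases with the width of the Gaussian, and $R\to\infty$. So the middle term of (10) tends to zero. Since $s_*<8$, we obtain $\|D\|_C\to0$.

By (9), for every $h$ the covariance $\mathbb E(\zeta\otimes\zeta)(\cdot,h)$ now converges to $\Gamma_0(h)$ in $L^2$. Given $x$, the field $\zeta(x+\cdot)$ is centered Gaussian. Hence $\zeta_\infty$ is Gaussian with covariance $\Gamma_0$, which is the law of $\sqrt{\eta/2}\,\mathcal Z$. Finally $\varphi_\infty=\zeta_\infty$. ∎

### 1.6 A matching trial map

**Proposition 8.** *For $\eta>0$, $\ \limsup e(\mathcal B)\le-\eta^2/4$.*

*Proof.* We treat $\varphi$ as complex. Fix $t_0\ge1$ and $0<\varepsilon<1$; constants in this proof may depend on them. Let $\mathbb A=\{k:|t_k|\le t_0\}$. Let $H$ be the compression of the operator $t_k^2+\kappa^{-1/2}g$ to the span of these modes. Its entries are $t_k^2\delta_{kk'}+V_{k-k'}$, with $\mathbb EV_pV_{p'}=N^{-1}\hat C(p)\delta_{p+p',0}$. On this span,

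$$\mathcal E^g(\varphi)=\langle\bar\varphi H\varphi\rangle+(3-\eta)\|\varphi\|_2^2+\tfrac12\|\varphi\|_4^4 .$$

**Many eigenvalues lie near or below $-3$.** Put $c=1+t_0^2$ and expand $\mathbb E((c-H)^n)_{kk}$ by Wick's formula. Every pairing contributes a nonnegative amount. Each pair carries a weight $O(1/N)$ and one free sum over $\mathbb A$, so every fixed moment is bounded. By (3) and (4), the sum over noncrossing pairings is $a_n(t_k)+o(1)$ uniformly in $k$, where $a_0=1$ and

$$a_{n+1}(t)=(c-t^2)a_n(t)+\sum_{i+j=n-1}a_i(t)\,\frac2\pi\int_{-t_0}^{t_0}a_j .$$

For $\lambda>0$ put $F(t)=\sum_na_n(t)\lambda^{-n-1}$ and $\Sigma=\frac2\pi\int_{-t_0}^{t_0}F$. If $\Sigma<\infty$, the recursion gives $F(t)=1/(m+t^2)$ almost everywhere, with $m=\lambda-c-\Sigma$. Positivity and integrability force $m>0$. Therefore

$$\lambda-c\ge E_0:=\inf_{m>0}\Big(m+\frac2\pi\int_{-t_0}^{t_0}\frac{dt}{m+t^2}\Big).$$

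As $t_0\to\infty$, $E_0$ increases to $\min_m(m+2/\sqrt m)=3$.

The series for $\Sigma$ thus diverges for $\lambda<c+E_0$, so $\limsup_n(\int a_n)^{1/n}\ge c+E_0$. Since $a_{n+1}\ge a_n$, this also holds along odd $n$. For some odd $n$, the expected normalized trace of $(c-H)^n$ therefore eventually exceeds $(c+E_0-\varepsilon)^n+1$.

By Cauchy–Schwarz and the bound on the moment of order $2n$, the expected fraction of eigenvalues of $H$ below $-E_0+\varepsilon$ is bounded away from zero. The second moment controls the far tail. So there is a smooth real $\chi$, compactly supported in $(-\infty,-E_0+2\varepsilon)$, such that $\bar w=|\mathbb A|^{-1}\mathbb E\operatorname{tr}\chi(H)^2$ is bounded away from zero.

**These eigenfunctions fill space evenly.** Let $e_x=|\mathbb A|^{-1/2}\sum_{k\in\mathbb A}e^{ik\cdot(\cdot-x)}$ and $w(x)=\|\chi(H)e_x\|_2^2$. By stationarity $\mathbb Ew(x)=\bar w$. Write $\chi(H)^2$ as a Fourier integral of the unitaries $e^{i\tau H}$, and differentiate in $g$ by Duhamel's formula. The Gaussian Poincaré inequality and (5) give

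$$\operatorname{Var}w(x)\le AN^{-1}\sup_u\|u\|_4^4,$$

where $u$ ranges over unit vectors with spectrum in $\mathbb A$.

Split the Fourier series of $|u|^2$ at $|p|=\kappa^{3/4}$. Cauchy–Schwarz gives

$$\|u\|_4^4\le A\kappa^{1/2}N+\max_{|p|>\kappa^{3/4}}|\mathbb A\cap(\mathbb A+p)| .$$

Each of these intersections lies in a strip of width $2t_0\kappa^{1/4}$. By (4), it has $o(N)$ points, uniformly in $p$. Hence $\operatorname{Var}w(x)\to0$.

**The trial map.** Let $\varphi=(\eta/(2\bar w|\mathbb A|))^{1/2}\chi(H)\gamma$, where $\gamma$ has independent standard complex Gaussian coefficients on $\mathbb A$. Given $g$, the value $\varphi(x)$ is circular Gaussian with variance $\eta w(x)/(2\bar w)$. Thus

$$\mathbb E\,\mathcal E^g(\varphi)\le(3-E_0+2\varepsilon-\eta)\frac\eta2+\frac{\eta^2}4+o(1).$$

By Lemma 2(a) and concentration, $\mathcal E^g(\varphi)\ge e(\mathcal B)-o(1)$ w.h.p. The negative part of $\mathcal E^g(\varphi)$ is at most $A\|\varphi\|_2^2$, which has bounded second moment, and $e(\mathcal B)\le0$. So $e(\mathcal B)\le\mathbb E\,\mathcal E^g(\varphi)+o(1)$. Now let $\varepsilon\to0$ and $t_0\to\infty$. ∎

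### 1.7 Proofs of the theorems

*Theorem 1.* Let $0<\eta\le3$. Proposition 8 and Proposition 7, applied to arbitrary subsequences, give $e(\mathcal B)\to-\eta^2/4$. Lemmas 2(a) and 3 transfer this to $\min\mathcal E$.

For $\eta\le0$, the minimum is at most zero and at least its value for any positive $\eta$. So it tends to zero. Varying the amplitude of a minimizer gives $\min\mathcal E=-\frac12\|\varphi\|_4^4$, which proves the last claim. ∎

*Theorem 2.* Let $\mathcal T$ consist of all $\varphi\in\mathcal B$ with

$$\langle\Psi(\varphi(x+\cdot))\rangle_x\ge\mathbb E\Psi(\sqrt{\eta/2}\,\mathcal Z)+\theta .$$

We may discard indices at which $\mathcal T$ is empty. No random elements of $\mathcal T$ can have the limit in Proposition 7 along any subsequence. Hence $\liminf e(\mathcal T)>-\eta^2/4$. By Lemma 3 and Theorem 1, for some $0<\delta\le1$ we have $\inf_{\mathcal T}\mathcal E>\min\mathcal E+\delta$ w.h.p. Apply the same argument to $-\Psi$, and use Lemma 2(a). ∎

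*Theorem 3(a).* Theorem 2, applied to a countable convergence-determining family of $\Psi$, gives convergence of the local laws in $C(\mathbb R^2,\mathbb C)$. Ground states solve

$$(1+\Delta)^2\varphi=\kappa^2(\eta-3-|\varphi|^2)\varphi-\kappa^{3/2}\xi\varphi .$$

Interior estimates bound the $C^2$ norm of $\varphi$ on a disc in terms of its supremum on a larger disc. So the convergence also holds in $C^1_{\rm loc}$.

Almost surely the zeros of $\mathcal Z$ are nondegenerate and avoid the boundary of a given disc or square [13]. At such fields, the positions and charges of the zeros in the window are continuous under $C^1$ perturbations. The continuous mapping theorem gives convergence in distribution. The mean number of zeros of $\mathcal Z$ per unit area is $1/(4\pi)=\pi/\Lambda^2$ [6]. Monotone convergence in $m$ finishes the proof.

*Theorem 3(b).* Replace $\alpha$ by $\tau\alpha$, keeping $r-\alpha\mathbb EW$ fixed. This replaces $\kappa$ by $\tau^{2/3}\kappa$ and $\eta$ by $3+(\eta-3)\tau^{-4/3}$, which lies in $(0,3]$ for $\tau$ near one. By Theorem 1,

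$$\min_\varphi\big[\Phi(\varphi)+\tau X(|\varphi|^2)\big]\to-\tfrac14\big(\eta-3+3\tau^{4/3}\big)^2 .$$

Insert a ground state for $\tau=1$, and let $\tau\to1$ from both sides. This shows that $X(|\varphi|^2)$ converges to the derivative of the right side, which is $-2\eta$. Theorem 2 and the $L^4$ bound give $\|\varphi\|_2^2\to\eta/2$. Hence $\langle(W-\mathbb EW)|z|^2\rangle/\langle|z|^2\rangle$ is asymptotic to $-4\kappa^2/\alpha=-(s^2\alpha)^{1/3}$. ∎

## Discussion

**Summary of results.** Near threshold and at weak coupling, a local interaction with one irregular map selects the random wave as the statistics of the global optimum. No wavelength has to be tuned, and the labyrinth example needs no bias toward one eye. The mechanism is visible in Step 4. A Bragg peak saves quartic energy, but it cannot adapt to the irregular partner. Near threshold the loss exceeds the saving.

**Comparison to previous work.** The optima of [7,8] and ours differ because the partner maps differ. In long-range models [2,3], irregularity is generated within the OP map. Here it is supplied from outside, and optimization determines its statistics.

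The scale $\alpha^{4/3}$ and the self-consistent equation for $m$ appear, at a physical level of rigor, in the linear theory of disordered electrons with a ring of band minima [14]. Gaussian statistics of wave functions in weak disorder have been derived by field-theoretic methods [15]. Bourgain proved random wave limits for certain eigenfunctions of the flat torus [16]. The rigorous result closest in spirit is that of Backhausz and Szegedy, who showed that all almost eigenvectors of random regular graphs are approximately Gaussian [17]. These results concern linear problems, whereas Theorem 2 concerns the minimizers of a nonlinear continuum energy.

Several of our tools are borrowed. Reading off the distribution of an optimizer from a Gaussian comparison follows work in high-dimensional statistics [18,19]. Lemma 1 adapts the proof of the dual Sudakov inequality [11], which Bourgain applied to random Schrödinger operators [20]. Lemma 3 is an interpolation argument of the kind used for spin glasses [21]. The geometry behind Lemma 4 is that of planar $L^4$ estimates [22], and Lemma 5 uses parallelogram averages as in [23].

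**How informative is map structure?** In our regime, the limiting OP layout carries no information about the partner map or about which weight $W$ is optimized. A pinwheel density of $\pi$ is therefore not, on its own, evidence for long-range interactions. The coupling is visible instead in the inter-map correlation, which is of order $\alpha^{1/3}$ and so much larger than $\alpha$.

**Conditions for random-wave optima.** The window in $r$ has width $3\kappa^2$, which shrinks as $\alpha\to0$. Some upper bound on $\eta$ is necessary for Theorem 1. For $\eta>3$ a plane wave has rescaled energy $-(\eta-3)^2/2+o(1)$, which is below $-\eta^2/4$ once $\eta>6+3\sqrt2$. We have not treated couplings involving $\nabla z$, sign-changing $c_W$, backreaction on the partner, or the dynamics of optimization. We give no rate of convergence, so comparison with cortical data at finite coupling remains to be done.

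**Conclusions.** Within these limits, the question raised in [7] has a positive answer. Local inter-map coupling can select an aperiodic ensemble with pinwheel density $\pi$, and this ensemble is the same for all partner maps satisfying (W1)–(W3).

## Methods

### Counting map configurations: proof of Lemma 1

Let $\gamma$ be the centered $\mathbb R^2$-valued Gaussian field with covariance operator $G/N$. Its squared Cameron–Martin norm is $N\|\cdot\|_H^2$. By (4), its pointwise variance is bounded.

Let $F$ map $\mathcal B$ into a seminormed space. Suppose a measurable estimator $F'$ satisfies

$$\mathbb P\big(\|F'(\varphi+\tau\gamma)-F(\varphi)\|\le\varepsilon/4\big)\ge\tfrac12\quad\text{for all }\varphi\in\mathcal B .$$

Take fields $\varphi_i$ whose $F$-values are more than $\varepsilon/2$ apart. The sets $S_i=\{w:\|F'(w)-F(\varphi_i)\|\le\varepsilon/4\}$ are disjoint. The Cameron–Martin formula and Cauchy–Schwarz give

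$$\tfrac14\le\mathbb P(\varphi_i+\tau\gamma\in S_i)^2\le e^{NM^2/\tau^2}\,\mathbb P(\tau\gamma\in S_i).$$

So there are at most $4e^{NM^2/\tau^2}$ such fields. A maximal family yields a partition into that many sets, on each of which $F$ varies by at most $\varepsilon$.

(a) Take $F=F'$ to be the identity in $L^8$. Since $\mathbb E\|\gamma\|_8^8\le A$, we may take $\tau=b/A$.

(b) For $a\le1$, the modes with $|t_k|>4M/a$ contribute at most $a/4$ to the $L^2$ norm. The other modes span a space of dimension at most $AN/a$. So $\mathcal B$ splits into $(A/a)^{AN/a}$ sets of $L^2$-diameter at most $a$. Intersect these with the sets from (a), and use $\|v\|_4\le\|v\|_2^{1/3}\|v\|_8^{2/3}$ with $a=\varepsilon^{3/2}$ and $b=\varepsilon^{3/4}$. The logarithm of the number of sets is at most $AN\varepsilon^{-3/2}\log(2/\varepsilon)\le AN\varepsilon^{-7/4}$.

(c) Take $F(\varphi)=(\Gamma[\varphi],K_R*|\varphi|^2)$ and $F'=F-\tau^2\mathbb EF(\gamma)$. At each lag $h$, including $h=0$, the estimation error is

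$$K_R*\big[\tau(\varphi\otimes\gamma+\gamma\otimes\varphi)+\tau^2(\gamma\otimes\gamma-\mathbb E\,\gamma\otimes\gamma)\big].$$

By Parseval's identity, Wick's formula and (4), its expected squared $L^2$ norm is at most

$$A(\tau^2+\tau^4)\sup_{k'}\frac1N\sum_kG(k)\hat K_R(k+k')^2\le A(\tau^2+\tau^4)\big(R^{-1}+o(1)\big).$$

Choose $\tau^2=2M^2/\varepsilon$, then $R$ large, and apply Markov's inequality. ∎

### Continuity of the coupling energy: proof of Lemma 2

Tile the plane by squares of side $\ell$ in four colors, so that squares of equal color are at distance at least $\ell$. Apply Hoeffding's inequality within each color and Hölder's inequality across colors. This shows that $X(d)$ is subgaussian with variance parameter $A\|d\|_2^2/N$. The same holds for $X^g$ by (5). On $\mathcal B$ we also have $\||\varphi|^2-|\varphi'|^2\|_2\le2M\|\varphi-\varphi'\|_4$.

Take $2^{-j}$-nets of $\mathcal B$ in $L^4$ from Lemma 1(b). Consider all pairs of points from the nets of levels $j$ and $j+1$ whose distance is at most $3\cdot2^{-j}$. There are at most $\exp(AN2^{7j/4})$ such pairs. With probability at least $1-\exp(-N2^{7j/4})$, all the corresponding increments of $X$ are at most $A2^{-j/8}$. Summing over levels shows that, w.h.p.,

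$$|X(|\varphi|^2-|\varphi'|^2)|\le A\|\varphi-\varphi'\|_4^{1/8}\tag{11}$$

for all $\varphi,\varphi'\in\mathcal B$ at $L^4$-distance at most one.

(a) Apply (11) with $M=1$ and $\varphi'=0$. For some fixed $\delta>0$, it gives $|X(|\varphi|^2)|\le\frac12$ whenever $\|\varphi\|_H\le1$ and $\|\varphi\|_4\le\delta$. By homogeneity, every $\varphi$ then satisfies

$$\mathcal E(\varphi)\ge\tfrac12\|\varphi\|_H^2-\big(\tfrac12\delta^{-2}+|\eta-2|\big)\|\varphi\|_4^2+\tfrac12\|\varphi\|_4^4 .$$

This bounds both norms on $\{\mathcal E\le1\}$.

(b) Intersect $\mathcal T$ with the sets of Lemma 1(b). In each nonempty piece choose a point where $\Phi$ is within $\varepsilon$ of its infimum, and apply (11). ∎

### Replacing the weight by a Gaussian field: proof of Lemma 3

By Lemma 2(b), we may replace $\mathcal T$ by $\mathcal N$ at a cost $A\varepsilon^{1/8}$.

**Truncation.** Put $v_\varphi=(|\varphi|^2-T)_+$. For $\varphi\in\mathcal B$, its support covers a fraction at most $A/T^2$ of the torus. If $\|\varphi-\varphi'\|_8\le b$, Hölder's inequality with exponents $4,8,8$ gives $\|v_\varphi-v_{\varphi'}\|_2\le AbT^{-1/4}$. Choose a representative in each set of Lemma 1(a). Apply the subgaussian maximal inequality to the representatives and to the differences from them. For both $X$ and $X^g$,

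$$\mathbb E\max_{\mathcal N}|X(v_\varphi)|\le A/b+AbT^{-1/4}\varepsilon^{-7/8}+o(1).$$

This is arbitrarily small if first $b$ and then $T$ are large. We may therefore replace $|\varphi|^2$ by $u_\varphi=\min(|\varphi|^2,T)$ in the coupling.

**Smoothing.** The resulting minimum is within $A\varepsilon^{-7/4}/\beta$ of

$$F(\xi)=-\frac1{\beta N}\log\sum_{\varphi\in\mathcal N}\exp\Big(-\beta N\Phi(\varphi)-\beta\kappa^{1/2}\int_{[0,L)^2}\xi u_\varphi\Big).$$

Let $\Theta=\chi(F-e(\mathcal T))$, where $\chi$ is bounded with three bounded continuous derivatives. For $1\le j\le3$, the $j$th derivative of $\Theta$ has a kernel $\Theta_j(x_1,\dots,x_j)=O(\kappa^{j/2}/N)$. The constants depend only on $\beta$, $T$ and $\chi$.

**Interpolation.** Take $g$ independent of $\xi$, and put $\xi_\tau=\sqrt\tau\,\xi+\sqrt{1-\tau}\,g$. Let $C_L$ be the periodization of $C$. Gaussian integration by parts gives

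$$\frac{d}{d\tau}\mathbb E\Theta(\xi_\tau)=\frac1{2\sqrt\tau}\int\mathbb E\big[\xi(x)\Theta_1(x;\xi_\tau)\big]dx-\frac12\iint C_L(x-x')\,\mathbb E\Theta_2(x,x';\xi_\tau)\,dx\,dx' .$$

Fix $x$. Obtain $\xi'_\tau$ and $\xi''_\tau$ by setting $\xi$ to zero within distance $\ell$ and $2\ell$ of $x$, respectively. By (W2), $\mathbb E[\xi(x)\Theta_1(x;\xi'_\tau)]=0$. Taylor's formula and (W1) give

$$\Theta_1(x;\xi_\tau)-\Theta_1(x;\xi'_\tau)=\sqrt\tau\int_{|x'-x|<\ell}\xi(x')\Theta_2(x,x';\xi''_\tau)\,dx'+O(\tau\kappa^{3/2}/N).$$

Here $\xi(x)\xi(x')$ is independent of $\xi''_\tau$. After taking expectations, we restore $\xi_\tau$ in $\Theta_2$ at a cost $O(\kappa^{3/2}/N)$. The main terms in the derivative then cancel, except where $C\ne C_L$. This happens only within distance $\ell$ of the boundary of the square. The derivative is therefore

$$O(L^2\kappa^{3/2}/N)+O(L\kappa/N)=O(\kappa^{1/2}+L^{-1})\to0 .$$

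Removing the smoothing, the truncation and the net, we obtain

$$\mathbb E\chi\big(\inf\nolimits_{\mathcal T}\mathcal E-e(\mathcal T)\big)-\mathbb E\chi\big(\inf\nolimits_{\mathcal T}\mathcal E^g-e(\mathcal T)\big)\to0 .$$

By Gaussian concentration, the second expectation tends to $\chi(0)$. Since $\chi$ was arbitrary, the lemma follows. ∎
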